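\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{The convolution theorem of H\'ajek and Le Cam -- a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Janssen and Ostrovski derive convolution theorems for non-Gaussian and
infinite dimensional models from two results: limit laws of statistics are
randomizations of the limit experiment, and in a boundedly complete shift
experiment a randomization which is equivariant in law is a convolution. We
give short proofs of both. The convolution theorem follows from the
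commutativity of convolution, and its additivity condition on the parameter
set turns out to be superfluous. The randomization is obtained by extending
one positive linear functional. It is a kernel if the limit experiment is
dominated, and an example shows that otherwise a kernel need not exist.
\end{abstract}

\subjclass[2020]{Primary 62F12; secondary 62B15}
\maketitle

\section{Introduction}

By the convolution theorem of H\'ajek (1970) and Inagaki (1970), the limit
law of a regular sequence of estimators is that of an efficient estimator
plus independent noise. Le Cam (1972) divided the proof into two parts: a
passage to the limit experiment, and a convolution theorem within that
experiment. The second part can fail in infinite dimensions, see
P\"otzelberger, Schachermayer and Strasser (2000). Janssen and Ostrovski
(2013), cited below as JO, showed that it holds for boundedly complete shift
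experiments. Their two main results are this convolution theorem (JO,
Theorem~12) and the passage to the limit on standard Borel spaces (JO,
Theorem~21). The purpose of this note is to simplify the proofs of both.

We first compare the proofs of the convolution theorem. One classical method
makes a randomized estimator equivariant by averaging over the shifts or by a
fixed point theorem, see Boll (1955), Le Cam (1994) and Pfanzagl (1994).
Another uses increasingly flat normal priors, see van der Vaart (1998),
Chapter~8. Bickel's proof for the Gaussian case continues a characteristic
function analytically, see Roussas (1972) and Droste and Wefelmeyer (1984).
The closest proof to ours is that of JO, from whom we take the idea of
applying bounded completeness to the kernel. They assume
$\Theta_1+\Theta_1\subset\Theta$ for a boundedly complete subfamily, prove
that the kernel is almost equivariant, deduce that the residual is ancillary,
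and apply Basu's theorem. We use only the uniqueness of unbiased estimators,
which goes back to Lehmann and Scheff\'e (1950). Two parameters are never
added, so the condition on $\Theta_1+\Theta_1$ disappears.

The passage to the limit is due to Le Cam (1972), and its kernel form for
dominated limits is the representation theorem of van der Vaart (1991). The
route through the general theory first constructs approximate randomizations
for finite parameter sets and then uses the compactness of the set of
transitions, see Strasser (1985) or Torgersen (1991). Pollard (2000) gives a
short coupling proof of the first of these steps. JO instead adjoin a
countable mixture to the experiments, extract a subsequence by tightness,
apply Le Cam's first and third lemmas and sufficiency, and then extend from
countably many parameters to all. Our proof treats all parameters at once and
needs none of these steps. It consists of one inequality, the Hahn--Banach
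theorem and the Riesz representation theorems. The ingredients are classical.
The inequality compares Bayes risks, as in Blackwell (1951), and the
construction of a randomization by duality goes back to Le Cam (1964) and
Strassen (1965). The saving comes from applying the duality directly to the
limit laws.

One correction is necessary. Theorem~21 of JO asserts that the limit
experiment is more informative than the family of limit laws, and that a
kernel does the randomization. We prove the first assertion without
restriction and the second for dominated limits. Domination is automatic if
the limiting log-likelihood ratios are real valued. If the value $-\infty$ is
admitted, the second assertion is false without a further assumption, see
Example~\ref{ex:counter}.

Section~\ref{sec:conv} contains the convolution theorem.
Section~\ref{sec:limit} contains the passage to the limit and recovers the
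classical theorem under local asymptotic normality (LAN).

The idea of Section~\ref{sec:conv} can be seen in the simplest example. Let
$X\sim N(\vt,1)$, and let $Y$ be a randomized estimator based on $X$ with
$Y-\vt\sim Q$ for all $\vt\in\R$. Take $U\sim N(0,1)$ and $Z\sim Q$
independent of $(X,Y)$, and give each estimator a copy of the error of the
other. Then
\[
 Y+U\quad\text{and}\quad X+Z
\]
have the same law for every $\vt$. Since $X$ is complete, they have the same
conditional law given $X$. Thus, given $X=x$, the sum $(Y-x)+U$ has law $Q$.
So $Q$ has the convolution factor $N(0,1)$.

\section{The convolution theorem for boundedly complete experiments}
\label{sec:conv}

Throughout, parameter sets are nonempty, kernels are Markov kernels, $\eps_w$
is the point mass at $w$, and $KP=\int K(x,\cdot)\,P(dx)$.

Let $W$ be a vector space, or just an abelian group, with a countably
generated $\sigma$-field $\mathcal B(W)$ for which subtraction is jointly
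measurable. By Fubini's theorem, convolution of distributions on $W$ is
associative and commutative. Let $(V,\mathcal B(V),\{P_\vt:\vt\in\Theta\})$
be an experiment, $g:\Theta\to W$ a function and $f:V\to W$ a statistic with
\begin{equation}\label{eq:f}
 \Law(f|P_\vt)=R*\eps_{g(\vt)},\qquad\vt\in\Theta,
\end{equation}
for some distribution $R$. In JO, $V$ and $W$ are measurable vector spaces,
$W$ is standard Borel, $P_\vt=P*\eps_{h(\vt)}$, $f$ is linear and
$g=f\circ h$. Then \eqref{eq:f} holds with $R=\Law(f|P)$.

A competing randomized estimator is a kernel $K$ from $V$ to $W$. Let
$\mu_\vt(dx,dy)=P_\vt(dx)K(x,dy)$, and let $\Pi_1,\Pi_2$ be the projections
of $V\times W$.

Fix $\Theta_1\subset\Theta$. We write ``a.e.'' for ``outside a measurable set
which is $P_\vt$-null for all $\vt\in\Theta_1$''. The family
$\{P_\vt:\vt\in\Theta_1\}$ is \emph{boundedly complete} if every bounded
measurable function with expectation zero under all its members vanishes a.e.

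\begin{thm}\label{thm:conv}
Let $\{P_\vt:\vt\in\Theta_1\}$ be boundedly complete, and let
$KP_\vt=Q*\eps_{g(\vt)}$ for some distribution $Q$ and all $\vt\in\Theta_1$.
Then there is a distribution $\nu$ on $W$ with the following properties.

(a) $K(x,\cdot)=\nu*\eps_{f(x)}$ a.e. Under each $\mu_\vt$, $\vt\in\Theta_1$,
the statistic $\Pi_2-f(\Pi_1)$ has law $\nu$ and is independent of $\Pi_1$.

(b) $\nu$ is the unique distribution with $Q=\nu*R$. In particular,
\[
 Q*\eps_{g(\vt)}=\nu*R*\eps_{g(\vt)}\qquad\text{for all }\vt\in\Theta.
\]
\end{thm}

\begin{proof}
For kernels $M,M'$ from $V$ to $W$ we have
\begin{equation}\label{eq:unique}
 MP_\vt=M'P_\vt\ \text{ for all }\vt\in\Theta_1
 \quad\Longrightarrow\quad M(x,\cdot)=M'(x,\cdot)\ \text{ a.e.}
\end{equation}
Indeed, apply bounded completeness to $M(\cdot,B)-M'(\cdot,B)$ for each $B$
in a countable algebra generating $\mathcal B(W)$. We use \eqref{eq:unique}
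twice.

\emph{Step 1.} The two kernels
\[
 x\mapsto K(x,\cdot)*R\qquad\text{and}\qquad x\mapsto Q*\eps_{f(x)}
\]
both send $P_\vt$, $\vt\in\Theta_1$, to $Q*R*\eps_{g(\vt)}$. So they agree
a.e., and in particular at some point $x_0$. Hence $Q=\nu*R$ has the solution
$\nu=K(x_0,\cdot)*\eps_{-f(x_0)}$.

\emph{Step 2.} Let $\nu$ be any solution. The kernel
$x\mapsto\nu*\eps_{f(x)}$ sends $P_\vt$, $\vt\in\Theta_1$, to
$\nu*R*\eps_{g(\vt)}=KP_\vt$. So it equals $K$ a.e. For $\vt\in\Theta_1$ and
measurable $A,B$ this gives
\[
 \mu_\vt\bigl(\Pi_1\in A,\ \Pi_2-f(\Pi_1)\in B\bigr)
 =\int_AK(x,B+f(x))\,P_\vt(dx)=P_\vt(A)\,\nu(B).
\]
This proves (a), and the choice $A=V$ shows that $\nu$ is unique.
\end{proof}

\begin{rem}\label{rem:conv}
(a) Theorem~\ref{thm:conv} contains Theorem~12 and Remark~13 of JO, without
their hypothesis $\Theta_1+\Theta_1\subset\Theta$.

(b) A family $\{N(\vt,\sigma^{-2}):\vt\in\Theta_1\}$ is boundedly complete as
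soon as $\Theta_1$ has an accumulation point in $\R$. This follows from the
identity theorem for analytic functions and the uniqueness of Laplace
transforms. Thus Theorem~\ref{thm:conv} applies to
$\Theta=\Theta_1=\{3^{-k}:k\in\mathbb N\}$, although no sum of two parameters
is a parameter. For the Gaussian case with small parameter sets see also
Droste and Wefelmeyer (1984).

(c) For $W=\R$ the Fourier transform of Step~1 is
$\widehat K(x,t)\widehat R(t)=\widehat Q(t)e^{itf(x)}$. In the Gaussian case
this is a conditional form of the identity which Bickel's proof obtains by
analytic continuation.
\end{rem}

\section{The passage to the limit experiment}\label{sec:limit}

Consider experiments
$E_n=(\Omega_n,\mathcal A_n,\{P_{n,\vt}:\vt\in\Theta_n\})$ and
$E=(\Omega,\mathcal A,\{P_\vt:\vt\in\Theta\})$ with $\Theta_n\uparrow\Theta$.
Weak convergence $E_n\to E$ means that
\begin{equation}\label{eq:weak}
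 \Law\Bigl(\Bigl(\frac{dP_{n,t}}{dP_{n,s}}\Bigr)_{t\in I}\Bigm|P_{n,s}\Bigr)
 \to\Law\Bigl(\Bigl(\frac{dP_t}{dP_s}\Bigr)_{t\in I}\Bigm|P_s\Bigr)
\end{equation}
weakly for all $s\in\Theta$ and all finite $I\subset\Theta$. Here $dP_t/dP_s$
is the density of the absolutely continuous part. With $\log0=-\infty$ this is
the definition by log-likelihoods used in JO.

Let $\mathcal M(\Omega)$ be the space of finite signed measures on
$(\Omega,\mathcal A)$. A \emph{transition} is a positive linear map between
two such spaces which preserves total mass. The experiment $E$ is \emph{more
informative} than $\{Q_\vt:\vt\in\Theta\}$ in Le Cam's sense if a transition
sends each $P_\vt$ to $Q_\vt$. As in JO, a standard Borel space is a Borel
subset of a Polish space.

\begin{thm}\label{thm:limit}
Let $E_n\to E$ weakly. Let $T_n$ be statistics on $\Omega_n$ with values in a
standard Borel space $D$, and assume that $\Law(T_n|P_{n,\vt})\to Q_\vt$
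weakly for every $\vt\in\Theta$.

(a) $E$ is more informative than $\{Q_\vt:\vt\in\Theta\}$.

(b) If $E$ is dominated by a $\sigma$-finite measure $\lambda$, there is a
kernel $K$ from $\Omega$ to $D$ with $KP_\vt=Q_\vt$ for all $\vt\in\Theta$.
\end{thm}

We use the Hahn--Banach theorem in the following form, due to M.~Riesz and
Kantorovich. \emph{Let $H_0\subset H$ be vector spaces of real functions on a
set, such that every member of $H$ is majorized by a member of $H_0$. Then
every positive linear functional $\Lambda$ on $H_0$ has a positive linear
extension to $H$.} (Take an extension below the sublinear functional
$F\mapsto\inf\{\Lambda(G):F\le G\in H_0\}$.)

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
We may assume that $D=[0,1]^{\mathbb N}$. Indeed, $D$ is homeomorphic to a
Borel subset of this cube, and the embedding preserves weak convergence. A
transition or kernel into the cube is carried back by the Borel map which
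fixes the points of $D$ and sends all other points to one point of $D$.

Let $H$ be the vector space of functions on $\mathcal A\times D$ spanned by
\[
 (m\otimes\varphi)(A,y)=m(A)\varphi(y),\qquad
 m\in\mathcal M(\Omega),\ \varphi\in C(D).
\]
A transition $\Gamma$ as in (a) would give a functional
$\Lambda(m\otimes\varphi)=\int\varphi\,d(\Gamma m)$ on $H$. We start from the
values which this functional must take. Let $H_0$ be the subspace of all
\[
 F=m\otimes1+\sum_{t\in I}P_t\otimes\varphi_t,\qquad
 I\subset\Theta\text{ finite},
\]
and put
\begin{equation}\label{eq:Lambda}
 \Lambda(F)=m(\Omega)+\sum_{t\in I}\int\varphi_t\,dQ_t.
\end{equation}

\emph{Step 1. If $F\ge0$, the right side of \eqref{eq:Lambda} is
nonnegative.} Put $\bar P=\sum_{t\in I}P_t$ and $p=(dP_t/d\bar P)_{t\in I}$,
with values in the unit simplex. Define $\bar P_n$ and $p_n$ in the same way
once $I\subset\Theta_n$. Under $P_{n,s}$, $s\in I$, the vector $p_n$ is the
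vector of likelihood ratios in \eqref{eq:weak} divided by the sum of its
coordinates, which is at least one. So $\Law(p_n|P_{n,s})\to\Law(p|P_s)$, and
summation over $s\in I$ gives $\Law(p_n|\bar P_n)\to\Law(p|\bar P)$. The
function $\psi(z)=\min_{y\in D}\sum_tz_t\varphi_t(y)$ is continuous on the
simplex. Therefore
\begin{equation}\label{eq:bayes}
\begin{split}
 \sum_t\int\varphi_t\,dQ_t
 &=\lim_n\int\sum_tp_{n,t}\,\varphi_t(T_n)\,d\bar P_n\\
 &\ge\lim_n\int\psi(p_n)\,d\bar P_n=\int\psi(p)\,d\bar P.
\end{split}
\end{equation}
For each $y$ the measure $F(\cdot,y)$ is nonnegative. With
$\kappa=|m|+\bar P$ this means
\[
 \frac{dm}{d\kappa}+\frac{d\bar P}{d\kappa}\sum_tp_t\,\varphi_t(y)\ge0
 \qquad\kappa\text{-a.e.}
\]
Take the infimum over a countable dense set of $y$ and integrate. We get
$m(\Omega)+\int\psi(p)\,d\bar P\ge0$, and the claim follows from
\eqref{eq:bayes}.

\emph{Step 2. The transition.} Applying Step~1 to a representation of $F=0$
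and to its negative shows that $\Lambda$ is well defined. So $\Lambda$ is a
positive linear functional on $H_0$. Since
$\pm\,m\otimes\varphi\le\|\varphi\|_\infty\,|m|\otimes1\in H_0$, it has a
positive linear extension to $H$, and
\begin{equation}\label{eq:bound}
 |\Lambda(m\otimes\varphi)|\le\|\varphi\|_\infty\,|m|(\Omega).
\end{equation}
By the Riesz representation theorem there is a unique
$\Gamma m\in\mathcal M(D)$ with
$\int\varphi\,d(\Gamma m)=\Lambda(m\otimes\varphi)$ for all
$\varphi\in C(D)$. The map $\Gamma$ is linear and positive. By
\eqref{eq:Lambda} it preserves total mass and sends $P_\vt$ to $Q_\vt$. This
proves (a).

\emph{Step 3. The kernel.} By \eqref{eq:bound} and the duality
$L_1(\lambda)^*=L_\infty(\lambda)$, each $\varphi\in C(D)$ determines a unique
$k_\varphi\in L_\infty(\lambda)$ with
\[
 \Lambda(m\otimes\varphi)=\int k_\varphi\,dm
 \qquad\text{for all }m\in\mathcal M(\Omega),\ m\ll\lambda.
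\]
These functions satisfy, $\lambda$-a.e.,
\[
 k_{\varphi+\varphi'}=k_\varphi+k_{\varphi'},\qquad
 |k_\varphi|\le\|\varphi\|_\infty,\qquad k_1=1.
\]
Choose versions for $\varphi$ in the countable dense set
$\mathcal C\subset C(D)$ of polynomials with rational coefficients. For $x$
outside one null set, the three relations hold at $x$ for all
$\varphi,\varphi'\in\mathcal C$. Then $\varphi\mapsto k_\varphi(x)$ extends
by continuity to a linear functional on $C(D)$ which has norm one and value
one at $1$, that is, to a probability measure $K(x,\cdot)$. On the null set
let $K(x,\cdot)$ be a fixed point mass. The integrals
$\int\varphi(y)K(x,dy)$, $\varphi\in\mathcal C$, are measurable in $x$, so $K$
is a kernel. Finally,
\[
 \int\varphi\,d(KP_\vt)=\int k_\varphi\,dP_\vt
 =\Lambda(P_\vt\otimes\varphi)=\int\varphi\,dQ_\vt
\]
for all $\varphi\in\mathcal C$ and $\vt\in\Theta$. This proves (b).
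\end{proof}

If the limiting log-likelihood ratios are almost surely finite, the $P_\vt$
are mutually absolutely continuous and (b) applies. In general, domination
cannot be omitted.

\begin{example}\label{ex:counter}
Let $\Theta=[0,1]\cup\{2\}$, let $P_{n,\vt}=\eps_\vt$ on $\R$, and let $T_n$
be the identity. Then $Q_\vt=\eps_\vt$. On $\Omega=[0,1]$ let $P_\vt=\eps_\vt$
for $\vt\le1$, and let $P_2$ be the uniform distribution. In both experiments
the measures are pairwise singular, so the two sides of \eqref{eq:weak} are
equal. A kernel with $KP_\vt=Q_\vt$ for all $\vt\le1$ satisfies
$K(x,\cdot)=\eps_x$ for all $x\in[0,1]$. But then $KP_2=P_2\ne Q_2$.

The step which fails in the proof of JO is the extension from countably many
parameters $\vt_j$ to all. Weak density of the $Q_{\vt_j}$ does not control
$KP_\vt$ for the remaining $\vt$.
\end{example}

The two theorems combine to give the asymptotic convolution theorem.

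\begin{cor}\label{cor}
In the setting of Section~\ref{sec:conv}, let $W$ be standard Borel and let
$\{P_\vt:\vt\in\Theta_1\}$ be dominated and boundedly complete. Suppose that
$E_n$ converges weakly to $\{P_\vt:\vt\in\Theta\}$ and that
$\Law(T_n|P_{n,\vt})\to Q*\eps_{g(\vt)}$ weakly for $\vt\in\Theta_1$. Then
$Q=\nu*R$ for a unique distribution $\nu$.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:limit}(b) with the parameter set $\Theta_1$, and then
Theorem~\ref{thm:conv}.
\end{proof}

Domination holds in the applications given by JO. The set $\Theta_1$ is
countable in their signal plus noise and L\'evy process models, and the limit
experiment of their endpoint problem has Lebesgue densities. We close with the
classical case, including the joint convergence stated in Theorem~2 of JO.

\begin{example}[LAN]
Let LAN hold with central sequence $X_n$ and information $\sigma^2>0$ on a set
$\Theta\subset\R$ which has an accumulation point in $\R$. We use two standard
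consequences of LAN, see Strasser (1985). The experiments converge weakly to
the family $P_\vt=N(\vt,\sigma^{-2})$, and $S_n=X_n/\sigma^2$ has the limit
law $P_\vt$ under $P_{n,\vt}$. Let $T_n$ be normalized estimators with
$\Law(T_n|P_{n,\vt})\to Q*\eps_\vt$ for all $\vt\in\Theta$. By
Remark~\ref{rem:conv}(b) and Corollary~\ref{cor}, there is a unique $\nu$ with
$Q=\nu*N(0,\sigma^{-2})$. We claim that
\begin{equation}\label{eq:joint}
 \Law\bigl((S_n,T_n-S_n)\bigm|P_{n,\vt}\bigr)\to
 N(\vt,\sigma^{-2})\otimes\nu,\qquad\vt\in\Theta.
\end{equation}

Fix $\vt$ and a countable set $\Theta_1\subset\Theta$ which contains $\vt$ and
has an accumulation point in $\R$. By tightness and a diagonal argument, every
subsequence has a further subsequence along which $(S_n,T_n)$ converges in law
for all parameters in $\Theta_1$. Theorem~\ref{thm:limit}(b) represents the
limits by a kernel from $\R$ to $\R^2$. Its first marginal is $\eps_x$ a.e.\
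by \eqref{eq:unique}, and its second is $\nu*\eps_x$ a.e.\ by
Theorem~\ref{thm:conv}. So the kernel is $\eps_x\otimes(\nu*\eps_x)$ a.e.,
whatever the subsequence, and \eqref{eq:joint} follows. In particular,
$T_n-S_n\to0$ in probability if and only if $\nu=\eps_0$, that is, if and only
if $Q=N(0,\sigma^{-2})$.
\end{example}

\end{document}
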